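\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\newcommand{\eps}{\varepsilon}

\title{Natural Selection of Mutation Rates in Two-Strategy Games with Environmental Feedback: Fixation, Limit Cycles and Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In two-strategy games with environmental feedback, a mutation rate shared by the whole population can replace the oscillating tragedy of the commons by a limit cycle. We ask whether natural selection supplies such a rate. Mutation is symmetric, its rate is inherited, and an arbitrary compactly supported distribution of rates competes. We first prove an \emph{increase principle} for every bounded continuous payoff signal. If the odds of cooperation and the odds of defection both average uniformly above one, over time windows sufficiently short compared with the waiting time for a mutation, then the highest rate excludes all others. We then treat the closed loop, for all payoffs that produce the oscillating tragedy. If the highest rate is positive and sufficiently small, it takes over however rare it is initially, and the strategies and the resource converge to a limit cycle. For given initial distributions of rates, at most one initial state is exceptional. When the feedback is slow, the rates are of its order and the initial payoff difference is not close to zero, selection concentrates the population near an explicit rate, provided this rate is present. Finally, when the payoff difference depends weakly on the population state, seeding two arbitrarily small lineages once drives every interior initial state to equilibrium.
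\end{abstract}

\section{Introduction}
Evolutionary game theory describes how strategies spread in a population according to the payoffs they earn \cite{HS}. When the players live on a common resource, their actions change the resource and the resource changes their payoffs. Weitz et al.\ \cite{Weitz} modeled this loop by coupling the replicator equation to a logistic resource equation. They found the \emph{oscillating tragedy of the commons}: trajectories approach a heteroclinic cycle, and the resource suffers ever deeper collapses.

Much of the later work looks for mechanisms that moderate these oscillations. Other resource laws \cite{Tilman,GongCao} and nonlinear imitation \cite{Liu} can produce limit cycles, and fluctuating resource availability can stabilize coexistence \cite{Chen}. Gong, Yao, Gao and Cao \cite{Gong} added mutation, or random exploration, at a common rate $\mu$. They showed that the boundary becomes repelling and found a supercritical Hopf bifurcation. In a balanced case they proved that a unique limit cycle attracts almost every trajectory when $\mu$ is positive and below the Hopf value. Stabilization by mutation or exploration also appears in \cite{Bauer,Geng}.

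This explanation takes the rate as given. However, the tendency to mutate or explore is itself inherited or imitated, and an individual who explores often abandons the better strategy. At a mutation--selection equilibrium, lower rates are favored; this is the \emph{reduction principle} \cite{LF}. Hence mutation explains the survival of a commons only if it can withstand competition from individuals who mutate less or not at all.

Fluctuations are known to change the direction of selection. In slow, externally prescribed environments, the best switching rate is close to the frequency of environmental change \cite{Leigh,Ishii,KL}. Similarly, slow dispersal is favored in constant habitats \cite{Dockery}, while faster dispersal can be favored in periodic ones \cite{Hutson}. The work closest to ours is that of Allen and Rosenbloom \cite{AR,RA}, who introduced competing mutation rates into replicator dynamics. Through pairwise competition, they showed that mutators succeed against non-mutators near heteroclinic cycles, and they studied evolutionarily stable rates in rock--paper--scissors games. The idea that heteroclinic cycling favors mutators is theirs. Pairwise invasion does not determine the outcome when many rates compete at once, because each lineage alters the oscillation that selects among them. We know of no global result for that problem in games with environmental feedback.

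Control of these games has mostly relied on incentives or on influencing opinions \cite{Paarporn,Gong,Cao}. Such inputs have to be maintained over time. Heritable exploration offers another option, since a behavior favored by selection spreads at no further cost.

In this paper an arbitrary distribution of rates, discrete or continuous, competes in the model of \cite{Gong}. We do not assume that rates evolve more slowly than strategies. Theorem~\ref{thm:increase} gives a criterion for the highest rate to exclude all others. It applies to any bounded continuous payoff signal, and its threshold is sharp in the limit of small rates. Theorem~\ref{thm:global} shows that whenever the mutation-free model has an oscillating tragedy and the rates are small enough, the highest positive rate takes over and the trajectory converges to a limit cycle, apart from at most one exceptional initial state. Proposition~\ref{prop:converse} gives the converse when enhancement and degradation of the resource are unequal. For slow feedback and rates of the same order, Theorem~\ref{thm:slow} finds the rate at which the increase stops. Theorem~\ref{thm:control} gives a one-time control that removes the oscillations when the payoff difference depends weakly on the population state.

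Section~2 sets up the model. Section~3 analyzes selection among the rates, and Section~4 treats control. Section~5 concludes. Two geometric lemmas are proved in the appendices.

\section{Problem Formulation}
\subsection{Payoffs and resource dynamics}
Let $x$ be the fraction of cooperators and $r\in[0,1]$ the resource level. As in \cite{Weitz,Gong}, the payoff of cooperation minus that of defection is
\begin{equation}\label{eq:h}
h(x,r)=(1-r)[ax+b(1-x)]-r[cx+d(1-x)],\qquad a,b,c,d>0.
\end{equation}
Thus cooperation pays when the resource is depleted, and defection pays when it is abundant. The resource obeys
\begin{equation}\label{eq:r}
\dot r=\eps r(1-r)[\theta x-(1-x)],
\end{equation}
where $\theta>0$ compares enhancement with degradation and $\eps>0$ is the speed of the feedback. If everybody mutates at rate $\mu$, then
\begin{equation}\label{eq:mono}
\dot x=x(1-x)h+\mu(1-2x).
\end{equation}
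System \eqref{eq:h}--\eqref{eq:mono} is the model of \cite{Gong}, up to the choice of time unit.

We write
\[
\ell(x)=(a+c)x+(b+d)(1-x),\qquad R(x)=\frac{ax+b(1-x)}{\ell(x)},
\]
and set $x^*=1/(1+\theta)$, $r^*=R(x^*)$, $\ell^*=\ell(x^*)$ and $\beta=\eps(1+\theta)$. Then
\begin{equation}\label{eq:hforms}
h=\ell(x)(R(x)-r)=\frac{ad-bc}{\ell^*}(x-x^*)-\ell(x)(r-r^*),\qquad R'=\frac{ad-bc}{\ell^2}.
\end{equation}
For $\mu=0$ the only interior equilibrium is $(x^*,r^*)$, and the oscillating tragedy occurs when $ad>bc$ \cite{Weitz}. We also use the coordinates
\[
u=\ln\frac{x}{1-x},\qquad y=\ln\frac{r}{1-r},
\]
in which \eqref{eq:r} reads $\dot y=\beta(x-x^*)$.

\subsection{Replicator-mutator equations with heritable rates}
Let $p$ be a compactly supported probability measure on $[0,\infty)$, with highest rate
\[
M=\max\supp p>0.
\]
Individuals of \emph{lineage} $\nu$ switch strategy at rate $\nu$ and pass this rate to their offspring. Let $x_\nu$ and $z_\nu$ be the densities, with respect to $p$, of cooperators and defectors in the lineage. They satisfy
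\begin{equation}\label{eq:lineage}
\begin{aligned}
\dot x_\nu&=(1-x)h\,x_\nu+\nu(z_\nu-x_\nu),\\
\dot z_\nu&=-xh\,z_\nu+\nu(x_\nu-z_\nu),
\end{aligned}
\qquad x=\int x_\nu\,dp,\quad 1-x=\int z_\nu\,dp.
\end{equation}
Put $n_\nu=x_\nu+z_\nu$ and $u_\nu=\ln(x_\nu/z_\nu)$. The distributions of rates among cooperators and among defectors have densities and means
\[
f_\nu=\frac{x_\nu}{x},\quad g_\nu=\frac{z_\nu}{1-x},\qquad
\mu_C=\int\nu f_\nu\,dp,\quad \mu_D=\int\nu g_\nu\,dp.
\]
Integrating \eqref{eq:lineage} gives
\begin{equation}\label{eq:x}
\dot x=x(1-x)h+j,\qquad \dot u=h+\frac{\mu_D}{x}-\frac{\mu_C}{1-x},
\end{equation}
where the mutation flux $j=\mu_D(1-x)-\mu_Cx$ satisfies $|j|\le M$.

\subsection{Closed-loop system}
The closed-loop system consists of \eqref{eq:h}, \eqref{eq:r} and \eqref{eq:lineage}. Initial data consist of a point $(x(0),r(0))\in(0,1)^2$ and probability densities $f(0),g(0)$. We always take these densities to be Borel functions on all of $[0,M]$, bounded above and away from zero. No lower bound is placed on the mass of $p$ near $M$.

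The system is a locally Lipschitz equation in a space of bounded functions, and it preserves $\int n_\nu\,dp=1$. Given $x(t)$ and $h(t)$, each lineage solves a cooperative linear system with bounded coefficients. Solutions are therefore unique, positive and defined for all $t\ge0$.

\begin{defn}
The highest rate \emph{takes over} if $\int_{[0,M-\eta]}n_\nu(t)\,dp\to0$ as $t\to\infty$ for every $\eta>0$.
\end{defn}

Below, $C$ and $\gamma$ are positive constants that may change from line to line. For an interval $I$, we write $|I|$ for its length and $\osc_I$ for the maximum minus the minimum over $I$.

\section{System Dynamics and Selection of Rates}
\subsection{Comparison of lineages}
In Sections 3.1 and 3.2, $h=h(t)$ is any continuous function with $|h|\le\bar h$. In the closed loop one can take $\bar h=\max\{a,b,c,d\}$. Write $v=u_M$. The main observation is that the fastest lineage eventually has, up to a vanishing error, the largest per-capita inflow of mutants into \emph{both} strategies.

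\begin{lem}\label{lem:compare}
Every solution of \eqref{eq:lineage} has the following properties.
\begin{enumerate}
\item For $\nu_0>0$, the functions $u_\nu$ with $\nu_0\le\nu\le M$ are uniformly bounded. After a finite time they all satisfy $|u_\nu|\le\ln(2+\bar h/\nu_0)$.
\item There is a function $\omega(t)=Ce^{-\gamma t}$ such that $\nu e^{\pm u_\nu}\le Me^{\pm v}+\omega$ for all $\nu\in[0,M]$ and $t\ge0$.
\item $f_M$, $g_M$ and $n_M$ are at most $e^{o(t)}$.
\end{enumerate}
\end{lem}

\begin{proof}
The first statement follows from
\begin{equation}\label{eq:unu}
\dot u_\nu=h-2\nu\sinh u_\nu.
\end{equation}
For the second, put $F=x_\nu/x_M$, $G=z_\nu/z_M$, $A_+=MG-\nu F$ and $A_-=MF-\nu G$. Then
\begin{equation}\label{eq:FG}
\dot F=(M-\nu)F-e^{-v}A_-,\qquad \dot G=(M-\nu)G-e^{v}A_+,
\end{equation}
and hence
\[
\dot A_\pm=(M-\nu-Me^{\pm v})A_\pm+\nu e^{\mp v}A_\mp.
\]
This system is cooperative, so it preserves the pair of inequalities $A_\pm\ge0$. These are equivalent to $\nu e^{\pm u_\nu}\le Me^{\pm v}$, and they hold initially for all $\nu$ below some $\nu_0>0$.

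Define the \emph{reference copy} of lineage $\nu$ as the solution of its linear system, with the same $x(t)$ and $h(t)$, for which $F(0)=G(0)=1$. It satisfies $A_\pm\ge0$ at all times. By \eqref{eq:unu}, for $\nu\ge\nu_0$ its log-odds differ from $u_\nu$ by at most $Ce^{-2\nu_0t}$. Since $v$ is bounded, the second statement follows.

By comparison, each lineage stays within a constant factor of its reference copy, componentwise and uniformly in $\nu$. If $C\ge\sup e^{|v|}$, then $F=G=e^{-C(M-\nu)t}$ is a subsolution of \eqref{eq:FG}. Integration over $[M-\eta,M]$ gives
\[
x\ge\gamma\,p([M-\eta,M])\,e^{-C\eta t}x_M.
\]
The measure here is positive for every $\eta>0$, so $f_M\le e^{o(t)}$. The same argument applies to $g_M$, and $n_M\le\max\{f_M,g_M\}$.
\end{proof}

Introduce the deficits $\alpha_C=M-\mu_C$ and $\alpha_D=M-\mu_D$, their sum $\alpha\in[0,2M]$, and
\[
P_+=Me^{v}-\mu_Ce^{u}+\omega,\qquad P_-=Me^{-v}-\mu_De^{-u}+\omega,\qquad P=P_++P_-.
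\]
Let $w=v-u=\ln(f_M/g_M)$.

\begin{lem}\label{lem:balance}
One has $P_\pm\ge0$ and
\begin{gather}
\int_0^t(P-\alpha)\le o(t),\label{eq:budget}\\
|\dot w|\le P+\alpha,\qquad |\dot\alpha_C|+|\dot\alpha_D|\le M(P+\alpha).\label{eq:variation}
\end{gather}
\end{lem}

\begin{proof}
Put $\pi_\nu=Me^{-v}-\nu e^{-u_\nu}+\omega$, which is nonnegative by Lemma~\ref{lem:compare}. Then $P_-=\int\pi_\nu f_\nu\,dp\ge0$, and \eqref{eq:lineage} gives
\begin{equation}\label{eq:f}
\dot f_\nu/f_\nu=P_--\pi_\nu+(M-\nu)-\alpha_C.
\end{equation}
Multiplying by $(M-\nu)f_\nu$ and integrating, we obtain
\[
\dot\alpha_C=\Big[\alpha_CP_--\int(M-\nu)\pi_\nu f_\nu\,dp\Big]+\Big[\int(M-\nu)^2f_\nu\,dp-\alpha_C^2\Big].
\]
The first bracket has absolute value at most $MP_-$, and the second lies in $[0,M\alpha_C]$. The same computation applies to $g_\nu$, $P_+$ and $\alpha_D$. At $\nu=M$ it gives
\[
\frac{d}{dt}\ln f_M=P_--\omega-\alpha_C,\qquad \frac{d}{dt}\ln g_M=P_+-\omega-\alpha_D.
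\]
The difference of these equations bounds $\dot w$. Their sum and Lemma~\ref{lem:compare}(3) give \eqref{eq:budget}.
\end{proof}

\subsection{An increase principle}
The fastest lineage gains at rate $P$ and loses at rate $\alpha$. By \eqref{eq:variation}, the deficits can change quickly only while its gain is large. The next lemma turns this into an estimate over a time window.

\begin{lem}\label{lem:window}
On a compact interval $I$, let $s$ and $P_\pm\ge0$ be continuous functions, and let $B_\pm$ be continuously differentiable. Suppose that
\[
P_\pm\ge e^{\pm s}B_\pm,\qquad \alpha:=B_++B_-\ge0,\qquad |\dot B_+|+|\dot B_-|\le3M(P_++P_-+\alpha).
\]
If $e^{s}$ and $e^{-s}$ both have average at least $K>0$ on $I$, then $\Pi=\int_I(P_++P_-)$ and $\Lambda=\int_I\alpha$ satisfy
\[
\Pi\ge\min\{2,\,K(1-9M|I|)\}\,\Lambda.
\]
\end{lem}

\begin{proof}
Assume $\Pi\le2\Lambda$. Then $\osc_IB_++\osc_IB_-\le9M\Lambda$, so
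\[
\min_IB_++\min_IB_-\ge\Lambda/|I|-9M\Lambda.
\]
Also $P_\pm\ge e^{\pm s}\max\{0,\min_IB_\pm\}$. Integrating and adding these two inequalities gives $\Pi\ge K(1-9M|I|)\Lambda$.
\end{proof}

\begin{thm}[Increase principle]\label{thm:increase}
Let $h(t)$ be bounded and continuous, and let $K,L>0$ satisfy $K(1-9ML)>1$. Suppose there are times $t_0<t_1<\cdots\to\infty$ such that every window $I=[t_k,t_{k+1}]$ satisfies
\begin{equation}\label{eq:W1}
|I|\le L,\qquad \frac1{|I|}\int_I\frac{x}{1-x}\ge K,\qquad \frac1{|I|}\int_I\frac{1-x}{x}\ge K.
\end{equation}
Then the highest rate takes over. More precisely, for some $\gamma>0$,
\begin{equation}\label{eq:decay}
n_\nu(t)\le e^{-\gamma(M-\nu)t+o(t)}\qquad\text{uniformly in }\nu\in[0,M].
\end{equation}
The conclusion also holds if any of the windows satisfy, instead of \eqref{eq:W1},
\begin{equation}\label{eq:W2}
\osc_Iu\ge\osc_Iv+6M|I|.
\end{equation}
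\end{thm}

\begin{proof}
\emph{Step 1: the deficit vanishes on average.} For each window put $\Pi=\int_IP$ and $\Lambda=\int_I\alpha$. Take $B_+=\alpha_C+Mw$ and $B_-=\alpha_D-Mw$. Since $e^{\pm w}\ge1\pm w$, we have $P_\pm\ge e^{\pm u}B_\pm$. By \eqref{eq:variation}, Lemma~\ref{lem:window} applies with $s=u$. Thus \eqref{eq:W1} implies $\Pi\ge\varrho\Lambda$, where
\[
\varrho=\min\{2,K(1-9ML)\}>1.
\]
Under \eqref{eq:W2} we have $\Pi+\Lambda\ge\osc_Iw\ge6M|I|$ and $\Lambda\le2M|I|$, so again $\Pi\ge\varrho\Lambda$. Summing over the windows and using \eqref{eq:budget} gives
\begin{equation}\label{eq:small}
\int_0^{t_k}(P+\alpha)=o(t_k).
\end{equation}

\emph{Step 2: the fastest lineage oscillates with the population.} Choose $\eta\in(0,1/2)$ so that $K'=(1-2\eta)K-\eta$ satisfies $K'(1-9ML)>1$. Call a window \emph{good} if $\Pi+\Lambda\le\eta M|I|$ and $\omega\le\eta M$ on it. By \eqref{eq:small}, the other windows before $t_k$ have total length $o(t_k)$. A good window cannot satisfy \eqref{eq:W2}, so it satisfies \eqref{eq:W1}. It follows that $t_{k+1}-t_k=o(t_k)$, and that the good windows within $[0,t]$ have total length $t-o(t)$.

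On a good window, \eqref{eq:variation} gives $\alpha\le\Lambda/|I|+M(\Pi+\Lambda)\le2\eta M$. Then $P_\pm\ge0$ yields
\[
e^{\pm v}\ge(1-2\eta)e^{\pm u}-\eta.
\]
So $e^{v}$ and $e^{-v}$ both have average at least $K'$ there.

\emph{Step 3: every slower lineage declines.} For the reference copy of lineage $\nu$, put $Y=F+G$. By \eqref{eq:FG},
\[
\dot Y=(M-\nu)Y-e^{v}A_+-e^{-v}A_-,\qquad A_++A_-=(M-\nu)Y,\qquad A_\pm\ge0.
\]
In particular $\dot Y\le(M-\nu)Y$ at all times. Also $|\dot A_+|+|\dot A_-|\le2M(|\dot F|+|\dot G|)$. Hence Lemma~\ref{lem:window} applies a second time, with $v$, $A_\pm$ and $e^{\pm v}A_\pm$ in the roles of $s$, $B_\pm$ and $P_\pm$. Put $\varrho'=\min\{2,K'(1-9ML)\}>1$. On a good window,
\[
Y(t_k)-Y(t_{k+1})\ge(\varrho'-1)(M-\nu)\int_IY\ge\tfrac12(\varrho'-1)(M-\nu)|I|\,Y(t_{k+1}),
\]
because $Y\ge e^{-ML}Y(t_{k+1})$ on $I$. So $\ln Y$ falls by at least $\frac14(\varrho'-1)(M-\nu)|I|$ over each good window, and elsewhere it grows at rate at most $M-\nu$. Therefore $Y(t)\le2e^{-\gamma(M-\nu)t}$ for large $t$, uniformly in $\nu$. Since $n_\nu\le CYn_M$, Lemma~\ref{lem:compare}(3) gives \eqref{eq:decay}.
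\end{proof}

As $ML\to0$ the condition becomes $K>1$, and this threshold cannot be lowered. Indeed, suppose that the highest rate takes over and $p(\{0\})>0$. Then $j=M(1-2x)+o(1)$, so $x$ stays away from $0$ and $1$, and $\mu_C,\mu_D\to M$. The density $f_0$ is bounded and satisfies $\dot f_0/f_0=\mu_C-\mu_De^{-u}$. Hence the lower long-run average of $(1-x)/x$ is at least one. The same holds for $x/(1-x)$.

Theorem~\ref{thm:increase} uses neither linear payoffs nor the resource law. It therefore applies equally to multiplayer games, to several resources and to seasonal forcing.

\subsection{Global dynamics for small rates}
We return to the closed loop. In this subsection, all constants and the meaning of ``small $M$'' depend only on $a,b,c,d,\theta,\eps$.

\begin{lem}\label{lem:excursion}
There are constants $y_1<y_2$, $C_1$ and $C_2$ such that, for small $M$, every solution has the following properties.
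\begin{enumerate}
\item $y$ visits $[y_1,y_2]$ at arbitrarily late times. If $J$ is the time interval from an exit from $[y_1,y_2]$ to the next return, then $|J|\le C_1\osc_Ju$.
\item If the highest rate takes over, then $x$, $1-x$, $r$ and $1-r$ are all at least $M^{C_2}$ for large $t$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $h_0>0$ and $y_1<y_2$ so that $h\ge h_0$ for $y\le y_1$ and $h\le-h_0$ for $y\ge y_2$. Put $\hat x=(1+x^*)/2$. For small $M$, \eqref{eq:x} gives $\dot u\ge h_0/2$ whenever $y\le y_1$ and $x\le\hat x$. So during a stay $J$ below $y_1$, we have $x\le\hat x$ only on a finite initial segment, of length at most $2\osc_Ju/h_0$. On that segment $\dot y\ge-\beta$, and afterwards $\dot y\ge\beta(\hat x-x^*)$. Stays above $y_2$ are treated symmetrically. This proves the first statement.

If the highest rate takes over, then
\begin{equation}\label{eq:asymptotic}
\dot x=x(1-x)h+M(1-2x)+o(1).
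\end{equation}
The lower limits of $x$ and $1-x$ are thus at least $M/(\bar h+2M)$. Late excursions then last at most $C\ln(1/M)$. Since $|\dot y|\le\beta$, the second statement follows.
\end{proof}

\begin{lem}\label{lem:escape}
Let $ad>bc$. There is an open neighborhood $U_0$ of $(x^*,r^*)$ with the following property. For small $M$ and any given $p$, $f(0)$ and $g(0)$, the trajectory $(x,r)$ eventually stays outside $U_0$ for all initial points in $(0,1)^2$ except at most one.
\end{lem}

\begin{proof}
See Appendix~\ref{app:escape}.
\end{proof}

\begin{thm}\label{thm:global}
Let $ad>bc$ and $\theta,\eps>0$. There is $M_0>0$, depending only on $a,b,c,d,\theta,\eps$, such that the following holds. Take any $p$ with $0<M\le M_0$ and any $f(0),g(0)$. Then, for all initial points $(x(0),r(0))\in(0,1)^2$ except at most one:
\begin{enumerate}
\item the highest rate takes over, with the exponential bound \eqref{eq:decay};
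\item $M^{C_2}\le r(t)\le1-M^{C_2}$ for all large $t$;
\item the omega-limit set of $(x,r)$ is a single limit cycle of \eqref{eq:h}--\eqref{eq:mono} with $\mu=M$.
\end{enumerate}
\end{thm}

\begin{proof}
We apply Theorem~\ref{thm:increase} with $K=3$ and $L=1/(18M)$. Consider a solution that is not exceptional in Lemma~\ref{lem:escape}. Choose $t_0$ with $y(t_0)\in[y_1,y_2]$, so late that afterwards $(x,r)\notin U_0$ and $|v|\le\ln(2+\bar h/M)$. Let $t_{k+1}$ be the first time $t\ge t_k+L/2$ with $y(t)\in[y_1,y_2]$.

Suppose a window has $|I|>L$. Then its second half lies in one excursion, and this excursion is contained in $I$. By Lemma~\ref{lem:excursion}, $\osc_Iu\ge|I|/(2C_1)$. For small $M$ this exceeds $2\ln(2+\bar h/M)+6M|I|$, so \eqref{eq:W2} holds.

We claim that, for small $M$, every window with $|I|\le L$ satisfies \eqref{eq:W1}. Otherwise there is a sequence of solutions and violating windows with $M\to0$. Their lengths tend to infinity. Along a subsequence, the normalized occupation measures of $(x,r)$ on these windows converge weakly to a probability measure $\lambda$ on $[0,1]^2$. Since $|j|\le M$, the trajectories follow the mutation-free flow uniformly on bounded time intervals as $M\to0$. Hence $\lambda$ is invariant for that flow.

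The function
\begin{equation}\label{eq:E}
E(x,r)=\int_{x^*}^x\frac{s-x^*}{s(1-s)\ell(s)}\,ds+\frac1\beta\int_{r^*}^r\frac{s-r^*}{s(1-s)}\,ds
\end{equation}
satisfies, by \eqref{eq:hforms},
\[
\dot E=\frac{(ad-bc)(x-x^*)^2}{\ell^*\ell(x)}
\]
along the mutation-free flow. It increases strictly on every nonconstant interior orbit. Motion along each open side of the square is strictly monotone. By Poincar\'e recurrence, $\lambda$ is carried by $(x^*,r^*)$ and the four corners. Moreover, $\lambda(U_0)=0$.

The net change of $y$ over a window is at most $y_2-y_1$ in absolute value, so $\int x\,d\lambda=x^*$. Thus $\lambda$ gives positive mass to both $\{x=0\}$ and $\{x=1\}$. By lower semicontinuity, both averages in \eqref{eq:W1} tend to infinity. This contradiction proves the claim. Statement 1 now follows from Theorem~\ref{thm:increase}, and statement 2 from Lemma~\ref{lem:excursion}.

By \eqref{eq:asymptotic}, $(x,r)$ solves an asymptotically autonomous planar system whose limit is \eqref{eq:h}--\eqref{eq:mono} with $\mu=M$. For small $M$, the limit system has exactly one interior equilibrium, which is a hyperbolic repeller in $U_0$. Markus' theorem \cite{Markus} states that the omega-limit set of a bounded solution of such a system either contains an equilibrium of the limit system or is a union of its closed orbits. Here the omega-limit set is a compact connected subset of $(0,1)^2\setminus U_0$, so the second case holds.

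It remains to show that closed orbits are isolated. Each surrounds the repeller. Since return maps are analytic, a non-isolated closed orbit would lie in a maximal open annulus of closed orbits. The inner boundary of this annulus is compact and invariant, and it does not contain the repeller. By the Poincar\'e--Bendixson theorem it contains a closed orbit. This orbit is again non-isolated, which contradicts maximality. Hence the omega-limit set is one limit cycle.
\end{proof}

The bound on the resource does not depend on the initial abundance of mutators. A population that begins with almost no mutation ends up on a limit cycle of the model in which everyone has rate $M$. For $\theta\ne1$, the condition $ad>bc$ is also necessary.

\begin{prop}\label{prop:converse}
Let $ad\le bc$ and $\theta\ne1$. If $M$ is small and $p$ is not a point mass, then the highest rate does not take over along any solution.
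\end{prop}

\begin{proof}
Suppose it does. By Lemma~\ref{lem:excursion} and \eqref{eq:asymptotic}, the omega-limit set is a compact invariant set of the limit system in $(0,1)^2$. That system has $\dot u=\ell(x)(R_M(x)-r)$, where
\[
R_M(x)=R(x)+\frac{M(1-2x)}{x(1-x)\ell(x)}.
\]
On $(0,1/2)$ the last term is positive, with logarithmic derivative
\[
-\frac2{1-2x}-\frac1x+\frac1{1-x}-\frac{\ell'}{\ell}<0,
\]
because $-\ell'/\ell\le1/(1-x)$. By symmetry it decreases on $(1/2,1)$ as well. Since $R'\le0$, the function $R_M$ is strictly decreasing.

For small $M$, $r_M=R_M(x^*)$ lies in $(0,1)$. Replacing $r^*$ by $r_M$ in \eqref{eq:E} gives a proper Lyapunov function with derivative $(x-x^*)(R_M(x)-r_M)\le0$. By LaSalle's principle, $(x^*,r_M)$ is globally asymptotically stable, so it is the only nonempty compact invariant set in the open square.

Thus $x\to x^*$ and $h\to h_\infty=M(2x^*-1)/(x^*(1-x^*))\ne0$. The matrix of lineage $\nu$ in \eqref{eq:lineage} converges to one with largest eigenvalue
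\[
(\tfrac12-x^*)h_\infty-\nu+\sqrt{\nu^2+h_\infty^2/4}.
\]
This is strictly decreasing in $\nu$. It vanishes at $\nu=M$, where $(x^*,1-x^*)$ is a positive null vector. By comparison with constant cooperative systems, $n_\nu\to\infty$ for every $\nu<M$. Fatou's lemma contradicts $\int n_\nu\,dp=1$.
\end{proof}

\subsection{The selected rate under slow feedback}
When the resource changes slowly, the population waits a long time between reversals of the best strategy, and frequent mutation becomes costly. For $ad>bc$ define
\begin{equation}\label{eq:mustar}
r_-=\frac b{b+d},\qquad r_+=\frac a{a+c},\qquad \Delta=\ln\frac{ad}{bc},\qquad
\mu^*=\frac{2\eps\theta}{(1+\theta)\ln(ad/(bc))}.
\end{equation}
Fix $A,\delta>0$. In this subsection, $\gamma$ and the constants in $O(\cdot)$ depend only on $a,b,c,d,\theta,A$.

\begin{lem}\label{lem:halfcycle}
Let $ad>bc$, $M\le A\eps$ and $|h(x(0),r(0))|\ge\delta$. Let $\eta>0$ be sufficiently small, and then $\eps$ sufficiently small. The zeros of $h$ form a sequence $t_1<t_2<\cdots\to\infty$. At each of them $h$ changes sign, and the signs of $u(t_k)$ alternate. With $T_k=t_{k+1}-t_k$ and $s_k=\eta/\eps+|u(t_k)|/\eta$, the following hold on $[t_k,t_{k+1}]$.
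\begin{enumerate}
\item $T_k\ge\gamma/\eps$. Moreover, $T_k=\Delta/(\eps\theta)+O(s_k)$ if $h\ge0$, and $T_k=\Delta/\eps+O(s_k)$ if $h\le0$.
\item $|h|\ge\gamma\eta$ outside a set of measure $O(\eta/\eps)$.
\item $\min y=\ln(b/d)+O(\eps s_k)$ and $\max y=\ln(a/c)+O(\eps s_k)$.
\end{enumerate}
\end{lem}

\begin{proof}
See Appendix~\ref{app:halfcycle}.
\end{proof}

\begin{thm}\label{thm:slow}
Let $ad>bc$ and $\theta,A,\delta>0$. There is $\eps_0>0$ such that the following holds for $0<\eps\le\eps_0$. If $\mu^*\in\supp p\subset[0,A\eps]$ and $|h(x(0),r(0))|\ge\delta$, then
\[
\int_{|\nu-\mu^*|>\delta\mu^*}n_\nu(t)\,dp\to0
\]
exponentially as $t\to\infty$, and
\[
\big|\liminf_{t\to\infty}r(t)-r_-\big|\le\delta,\qquad \big|\limsup_{t\to\infty}r(t)-r_+\big|\le\delta.
\]
\end{thm}

\begin{proof}
We may assume $\delta<1/2$. We take $\eta$ small in terms of $\delta$, and then $\eps$ small in terms of $\eta$.

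\emph{Step 1: the mean time between reversals.} By Lemma~\ref{lem:balance}, $\int_0^t|\dot w|\le4Mt+o(t)$. Since $M\ge\mu^*$, Lemma~\ref{lem:compare} gives $|v|=O(\ln(1/\eps))$ at late times. The signs of $u(t_k)$ alternate, so $|u(t_k)|\le|u(t_{k+1})-u(t_k)|$. As $u=v-w$, for large $N$ we get
\[
\sum_{k<N}|u(t_k)|=O\big(\eps t_N+N\ln(1/\eps)\big).
\]
The average of $\Delta/(\eps\theta)$ and $\Delta/\eps$ is $1/\mu^*$. Summing Lemma~\ref{lem:halfcycle}(1) therefore gives
\begin{equation}\label{eq:period}
t_N=(1+O(\eta))N/\mu^*\qquad\text{for large }N.
\end{equation}

\emph{Step 2: each reversal contributes one factor $\nu$.} Let $\eps^2\le\nu\le M$. Multiply $(x_\nu,z_\nu)$ by
\[
e^{\nu t}\exp\Big(-\int_0^t(\max\{h,0\}-xh)\Big).
\]
The second factor does not depend on $\nu$. Shift $[t_k,t_{k+1}]$ to $[0,T]$, where $T=T_k$. Let $\phi$ be the rescaled density of the strategy favored on this interval, and $\psi$ that of the other. Then
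\[
\dot\phi=\nu\psi,\qquad\dot\psi=-|h|\psi+\nu\phi.
\]
Put $H(t)=\int_0^t|h|$ and
\[
I_k=\int_0^Te^{-H},\qquad J_k=\int_0^Te^{H-H(T)},\qquad Q=\iint_{0<s<t<T}e^{H(s)-H(t)}\,ds\,dt.
\]
These numbers do not depend on $\nu$, and $I_k,J_k\ge\gamma$. By Lemma~\ref{lem:halfcycle}, $H(T)\ge\gamma\eta T$.

In $Q$, the pairs for which $|h(s)|\ge\gamma\eta$ contribute $O(T/\eta)$, as one sees by inserting the factor $|h(s)|/(\gamma\eta)$ and integrating in $s$. The same holds with $t$ in place of $s$. The remaining pairs contribute $O(\eta^2/\eps^2)$. Hence $\nu^2Q=O(\eta\eps T)$.

Set $W_k=\phi(0)+\nu I_k\psi(0)$. The function $\phi$ is increasing, and
\[
\psi(t)=\psi(0)e^{-H(t)}+\nu\int_0^te^{H(s)-H(t)}\phi(s)\,ds.
\]
Gronwall's inequality and the bound $\psi(0)\le W_k/(\nu I_k)$ give
\[
1\le\frac{\phi(T)}{W_k}\le e^{\nu^2Q},\qquad
\frac{\psi(T)}{\nu J_kW_k}\le e^{\nu^2Q}+\frac{e^{-H(T)}}{\nu^2I_kJ_k}.
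\]
For a lower bound, define $\hat s$ by $H(\hat s)=H(T)/2$ and put $\iota=Te^{-H(T)/2}$. Then $\phi(\hat s)\ge(1-\iota/I_k)W_k$ and $\psi(T)\ge\nu(J_k-\iota)\phi(\hat s)$. Both $\iota$ and $e^{-H(T)}/\nu^2$ tend to zero with $\eps$, uniformly in $k$ and $\nu$.

The two strategies exchange roles at time $T$, so $W_{k+1}=\psi(T)+\nu I_{k+1}\phi(T)$. Therefore
\[
\ln W_{k+1}=\ln W_k+\ln\nu+\ln(J_k+I_{k+1})+O(\eta\eps T_k).
\]
The ratio $\psi/\phi$ is bounded uniformly in time and in $\nu\ge\eps^2$, by Lemma~\ref{lem:compare}. Summing, undoing the rescaling and using \eqref{eq:period}, we find for large $N$
\begin{equation}\label{eq:profile}
\ln n_\nu(t_N)=\Gamma_N+N\Big[\ln\frac{\nu}{\mu^*}-\frac{\nu}{\mu^*}+1+O(\eta)\Big],
\end{equation}
where $\Gamma_N$ does not depend on $\nu\in[\eps^2,M]$.

\emph{Step 3: concentration.} Since $\mu^*\in\supp p$ and $\int n_\nu\,dp=1$, we have $\Gamma_N\le O(\eta)N$ for large $N$. The function $\ln s-s+1$ is negative and bounded away from zero for $|s-1|\ge\delta$. Thus, for small $\eta$, $n_\nu(t_N)$ decays exponentially in $N$, uniformly over $\nu\ge\eps^2$ with $|\nu-\mu^*|>\delta\mu^*$. The exponent can be taken independent of $\eps$.

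For $\nu<\eps^2$, the coefficients of the cooperative system for $e^{\nu t}(x_\nu,z_\nu)$ are nondecreasing in $\nu$. So $n_\nu$ is at most a constant times $e^{\eps^2t}n_{\eps^2}$. Since $\eps^2t_N=O(\eps N)$, these lineages decay too.

At late times $t_N$, at least half of the population thus has rate at least $\mu^*/2$. Lemma~\ref{lem:compare}(1) gives $|u(t_N)|=O(\ln(1/\eps))$, and so $s_N=O(\eta/\eps)$. The lengths $T_N$ are therefore bounded. Because $|\dot n_\nu|\le\bar hn_\nu$, the decay extends to all times. The statements about $r$ follow from Lemma~\ref{lem:halfcycle}(3).
\end{proof}

The rate $\mu^*$ is one mutation per reversal of selection, which is the classical rule for prescribed environments \cite{Leigh,Ishii,KL}. Here the population generates the reversals, and Step~1 determines their frequency without knowing in advance which rates prevail. The theorem also shows that the bound $M_0$ in Theorem~\ref{thm:global} cannot be removed. In this regime the lowest long-run resource level is close to $b/(b+d)$, although the selected rate tends to zero with $\eps$.

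\section{Control by Seeding}
The preceding results avert collapse but leave an oscillation. Consider an authority that intervenes once, by adding two small groups that each contain both strategies. Members of the first group never mutate, and members of the second mutate at a chosen rate $\mu>0$. After this seeding, $p$ has atoms at $0$ and $\mu$. The rest of $p$ is arbitrary and need not be known.

The dependence of $h$ on the population state is measured by
\[
\kappa=\max|\partial_xh|=\max\{|a-b|,|d-c|\}.
\]
Put $q=\min\{x^*,1-x^*\}$ and
\[
B=\tfrac12\beta\ell^*+(\ell^*)^2+48\mu^2,\qquad
\chi=\min_{0\le r\le1}\Big[\tfrac12\beta\ell^*r(1-r)+\tfrac16(\ell^*)^2(r-r^*)^2\Big]>0.
\]

\begin{thm}\label{thm:control}
Suppose that $p(\{0\})>0$, $p(\{\mu\})>0$ and
\begin{equation}\label{eq:control}
4\kappa^2+\frac{B\kappa}{4q\mu}<\chi.
\end{equation}
Then every solution of the closed-loop system satisfies $(x(t),r(t))\to(x^*,r^*)$.
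\end{thm}

\begin{proof}
Write $\xi=x-x^*$, $\sigma=\ell^*(r-r^*)$ and $m_\nu=(x_\nu-z_\nu)/n_\nu$. Then $|h+\sigma|\le\kappa|\xi|$, and
\[
\dot m_\nu=\tfrac12(1-m_\nu^2)h-2\nu m_\nu,\qquad \dot n_\nu=\tfrac12(m_\nu-2x+1)h\,n_\nu.
\]
In this proof, $O(1)$ denotes a quantity bounded in $t$.

\emph{Step 1: the gain of the explorers is limited.} We use a logarithmic function of the kind standard for replicator equations \cite{HS}:
\[
\Psi=q\ln(x_\mu z_\mu)+(x^*-q)\ln x_0+(1-x^*-q)\ln z_0.
\]
It is bounded above, because its weights are nonnegative and both lineages are atoms of $p$. By \eqref{eq:lineage},
\[
\dot\Psi=-\xi h+2q\mu(\cosh u_\mu-1)\ge\sigma\xi-\kappa\xi^2+4q\mu m_\mu^2.
\]
The term $\sigma\xi$ is the derivative of the nonnegative function $\frac{\ell^*}{\beta}\int_{r^*}^r\frac{s-r^*}{s(1-s)}\,ds$. Hence
\begin{equation}\label{eq:gain}
4q\mu\int_0^tm_\mu^2\le\kappa\int_0^t\xi^2+O(1).
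\end{equation}

\emph{Step 2: the total mutation flux.} Put $V=\int\nu m_\nu^2n_\nu\,dp$ and $Z=(\int\nu^2m_\nu^2n_\nu\,dp)^{1/2}$. Then $|j|\le Z$, and
\[
\dot V=h\int\nu m_\nu\big[1-\tfrac12m_\nu(m_\nu+2x-1)\big]n_\nu\,dp-4Z^2.
\]
The bracket lies in $[0,9/8]$, so $\dot V\le\frac98|h|Z-4Z^2\le\frac16h^2-2Z^2$. Since $V\ge0$ and $h^2\le2\sigma^2+2\kappa^2\xi^2$,
\begin{equation}\label{eq:flux}
\int_0^tj^2\le\frac16\int_0^t(\sigma^2+\kappa^2\xi^2)+O(1).
\end{equation}

\emph{Step 3: oscillation forces the explorers to gain.} The bounded function $S=\sigma(\xi-2m_\mu)$ satisfies
\begin{align*}
\dot S&=\beta\ell^*r(1-r)\xi(\xi-2m_\mu)-\sigma h[1-m_\mu^2-x(1-x)]+\sigma j+4\mu\sigma m_\mu\\
&\ge\beta\ell^*r(1-r)(\tfrac12\xi^2-2m_\mu^2)+(\tfrac34-m_\mu^2)\sigma^2-\kappa|\xi\sigma|-|\sigma j|-4\mu|\sigma m_\mu|.
\end{align*}
Use $|\sigma|\le\ell^*$ and
\[
\kappa|\xi\sigma|\le\tfrac1{12}\sigma^2+3\kappa^2\xi^2,\qquad
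|\sigma j|\le\tfrac14\sigma^2+j^2,\qquad
4\mu|\sigma m_\mu|\le\tfrac1{12}\sigma^2+48\mu^2m_\mu^2.
\]
Integrating, and applying \eqref{eq:flux} and then \eqref{eq:gain}, we obtain
\begin{align*}
\int_0^t\Big[\tfrac12\beta\ell^*r(1-r)\xi^2+\tfrac16\sigma^2\Big]
&\le4\kappa^2\int_0^t\xi^2+B\int_0^tm_\mu^2+O(1)\\
&\le\Big(4\kappa^2+\frac{B\kappa}{4q\mu}\Big)\int_0^t\xi^2+O(1).
\end{align*}
Since $|\xi|\le1$, the left side is at least $\chi\int_0^t\xi^2$. By \eqref{eq:control}, $\xi$ is square integrable, and hence so is $\sigma$. Both have bounded derivatives, so both tend to zero.
\end{proof}

For given $b,c,\theta,\eps,\mu$, condition \eqref{eq:control} holds when $a$ is close enough to $b$ and $d$ is close enough to $c$. This includes an open set of games with $ad>bc$, in which a population of non-mutators suffers the oscillating tragedy. The condition does not involve the size of the seed. The limit is exactly the equilibrium of the mutation-free game, whereas a rate imposed on everybody shifts the equilibrium when $\theta\ne1$. Unlike a permanent incentive \cite{Gong}, seeding does not raise the resource level above $r^*$.

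\section{Conclusions and Future Work}
We have studied game-environment feedback when the mutation rate is inherited. For small rates, the payoffs that cause the oscillating tragedy also select the highest rate present, and this selection ends the tragedy. The limit cycles obtained in \cite{Gong} for a small common rate thus have a counterpart in populations where almost nobody mutates at first. Under slow feedback, with rates of the same order, the increase stops near the rate \eqref{eq:mustar}. Under weak dependence of the payoff difference on the population state, selection can also carry out a stabilizing intervention.

Several questions remain. The constant $M_0$ comes from a compactness argument, and \eqref{eq:control} is only a sufficient condition, so the exact boundaries between the regimes are unknown. Lemma~\ref{lem:compare} uses two strategies and symmetric mutation, and other mutation structures will need a different comparison. Finally, we have assumed an infinite population in which rate and strategy are inherited together. Drift or recombination could remove a rare mutator before it spreads.

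\appendix
\section{Proof of Lemma~\ref{lem:escape}}\label{app:escape}
Let $X$ be the mutation-free vector field. For $ad>bc$, its Jacobian at $(x^*,r^*)$ has positive trace and determinant. So there are an inner product and an open ball $U$ about $(x^*,r^*)$, with closure in $(0,1)^2$, such that
\[
\langle\mathbf s-\mathbf s',X(\mathbf s)-X(\mathbf s')\rangle\ge\gamma|\mathbf s-\mathbf s'|^2\qquad\text{for }\mathbf s,\mathbf s'\in U.
\]
The rate distributions satisfy
\begin{align*}
\dot f_\nu&=\nu(e^{-u}g_\nu-f_\nu)-(\mu_De^{-u}-\mu_C)f_\nu,\\
\dot g_\nu&=\nu(e^{u}f_\nu-g_\nu)-(\mu_Ce^{u}-\mu_D)g_\nu.
\end{align*}
For $(x,r)\in U$ and probability densities $f,g$ with the $L^1(p)$ norm, these right-hand sides and the flux $j$ have Lipschitz constants at most $CM$.

Suppose two solutions have the same $f(0),g(0)$ and different initial points, and that both stay in $U$ forever. Let $d_1$ be the distance between their $(x,r)$ components and $d_2$ the $L^1$ distance between their $(f,g)$ components. Almost everywhere,
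\[
\dot d_1\ge\gamma d_1-CM(d_1+d_2),\qquad \dot d_2\le CM(d_1+d_2).
\]
For small $M$ this gives $\dot d_1-\dot d_2\ge\gamma d_1/2$ while $d_1\ge d_2$. Initially $d_1>d_2=0$, so $d_1$ grows exponentially, which is impossible. Hence all solutions but at most one are outside $U$ at some time.

The function $E$ in \eqref{eq:E} is proper on $(0,1)^2$ and positive except at $(x^*,r^*)$. Choose $E_0>0$ with $\{E\le E_0\}\subset U$. Along the flow of $X$, starting on the compact curve $\{E=E_0\}$, the function $E$ is nondecreasing and exceeds $E_0$ by a fixed amount after one unit of time. Since $|j|\le M$, for small $M$ any closed-loop trajectory that meets this curve keeps $E\ge E_0/2$ for one unit of time, and then has $E>E_0$. A trajectory that has been outside $U$ therefore never enters $U_0=\{E<E_0/2\}$ afterwards. \qed

\section{Proof of Lemma~\ref{lem:halfcycle}}\label{app:halfcycle}
Put $\zeta=R(x)-r=h/\ell(x)$. The function $R$ increases from $r_-$ to $r_+$, with derivative bounded above and away from zero. Call a zero of $h$ \emph{low} if $x\le\eta$ and \emph{high} if $x\ge1-\eta$. At such zeros, $y=\ln(b/d)+O(\eta)$ and $y=\ln(a/c)+O(\eta)$ respectively. We follow the solution from a low zero $t_k$.

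\emph{The rise of cooperation.} While $x\le2\eta$ and $0\le\zeta\le r_-/2$, we have $\dot x\ge-Mx$ and $r\in[r_-/2,r_+]$. For small $\eta$ it follows that
\[
\dot\zeta\ge-R'(x)Mx+\eps r(1-r)[1-(1+\theta)x]\ge\gamma\eps.
\]
In particular $h$ changes sign at $t_k$. Until $x$ reaches $2\eta$, we have $\zeta\ge\min\{\gamma\eps(t-t_k),r_-/2\}$. During the first $\eta/\eps$ units of this time, $\dot u\ge-2M$, so $u$ loses at most $O(\eta)$. Afterwards $h\ge\gamma\eta$. Whenever $h\ge\gamma\eta$ and $x\le1-\eta/2$, equation \eqref{eq:x} gives
\begin{equation}\label{eq:rise}
\dot u\ge\gamma\eta-2M/\eta\ge\gamma\eta/2
\end{equation}
for small $\eps$. So $x$ reaches $2\eta$.

Until then $r$ has decreased, so at that moment $\zeta\ge R(2\eta)-R(\eta)\ge\gamma\eta$. While $\zeta$ keeps half of this lower bound, \eqref{eq:rise} applies with a smaller $\gamma$. It carries $x$ monotonically to $1-\eta/2$ in time $O(\eta^{-1}\ln(1/\eta))$. In this time $r$ changes by only $O(\eps\eta^{-1}\ln(1/\eta))$, so $\zeta$ does keep half of the bound. Hence $x$ reaches $1-\eta/2$ at a time $t'$ with
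\[
t'-t_k=O(s_k).
\]
On $(t_k,t']$ we have $h>0$ and $y=\ln(b/d)+O(\eps s_k)$. Also $h\ge\gamma\eta$ there, except on an initial segment of length at most $\eta/\eps$.

\emph{The recovery of the resource.} After $t'$, we claim that $x>1-\eta$ as long as $h\ge0$. Otherwise, consider the first time at which $x=1-\eta$ and the last earlier time at which $x=1-\eta/2$. At the earlier time $\dot x\le0$, which forces $\zeta=O(\eps/\eta)$. Between the two times $r$ increases, while $R(x)$ falls by at least $\gamma\eta$. For small $\eps$ this makes $\zeta$ negative, a contradiction.

Thus $\dot y=\eps\theta(1+O(\eta))$ until the next zero $t_{k+1}$. This zero exists because $h<0$ for $r>r_+$, and it is high. Consequently
\[
t_{k+1}-t'=\Delta/(\eps\theta)+O(s_k).
\]
On $[t',t_{k+1}]$ we have $\zeta\ge R(1-\eta)-r\ge\gamma\eta$ as long as $r\le R(1-2\eta)$. This leaves out a final segment of length $O(\eta/\eps)$. Finally, $T_k\ge\gamma/\eps$, because $y$ gains $\Delta+O(\eta)$ at speed at most $\eps\theta$. This proves statements 1--3 after a low zero. The case of a high zero follows by exchanging $(x,r)$ with $(1-x,1-r)$.

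\emph{The first zero.} Suppose $h(x(0),r(0))\ge\delta$; the other sign is symmetric. If $x(0)<1-\eta/2$, then $u$ increases at a rate bounded below, as long as $\zeta\ge\zeta(0)/2$ and $x\le1-\eta/2$. The resource decreases while $x<x^*$. The remaining passage to $1-\eta/2$ takes a time bounded independently of $\eps$, so $\zeta\ge\zeta(0)/2$ persists for small $\eps$. In all cases the solution reaches a point with $x\ge1-\eta/2$ before $h$ vanishes. The recovery argument then shows that the first zero exists and is high. The lemma follows by induction. \qed

\end{document}
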